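\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathbb F}
\newcommand{\Po}{\operatorname{Po}}
\newcommand{\cl}{\operatorname{cl}}

\begin{document}
\title{Statistical Mechanics of $L$-Distance Dominating Sets on Nearly Ramanujan Graphs: the Range of the Microcanonical Cavity Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The uniform cavity solution gives one entropy curve for the $L$-distance dominating sets of all $d$-regular graphs, and energy clamping has been proposed for following this curve to low energy. We determine how far the curve can be trusted on a given graph. Let $B$ be the size of a ball of radius $L$ in the $d$-regular tree, $d\ge3$, and write the energy density as $x/B$. We let the graph size, and then $B$, tend to infinity. On every non-bipartite, nearly Ramanujan graph of girth greater than $4L$, we prove that the constraints remove entropy $(1+o(1))e^{-x}$ per node, the replica symmetric value, whenever
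\[
\ln B-\ln\ln B+4\ln\ln\ln B\le x\le \ln B+2\ln\ln B .
\]
If $d-1$ is a prime power or $L=1$, the lower end is optimal up to its third term: some graphs of the class have left the curve by $x=\ln B-\ln\ln B-\varepsilon$. Their entropy is not concave, and at every temperature their canonical ensemble gives exponentially small weight to the part of the range below $\ln B-\ln2$.\\\\
\textbf{Keywords:} $L$-distance dominating set, replica symmetry, microcanonical ensemble, Ramanujan graph, perfect code.
\end{abstract}

\section{Introduction}
The canonical ensemble sees only the concave envelope of the entropy function. Energies at which the entropy lies below this envelope are not typical at any temperature, and they have to be studied microcanonically \cite{Tou}. For an optimization problem on a sparse graph, a mean field prediction may therefore be correct at fixed energy and wrong at fixed temperature. In this work we locate both limits for distance domination.

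Let $G$ be a $d$-regular graph on a set $V$ of $N$ nodes, with $d=b+1\ge3$. A node is \emph{observed} by $S\subseteq V$ if it lies within distance $L$ of $S$, and $S$ is \emph{$L$-distance dominating} if it observes every node. Let $D_k(G)$ be the number of such sets of size $k$. Put
\[
B=1+d(1+b+\dots+b^{L-1}),\qquad \ell=\ln B,\qquad n=N/B,
\]
so that $b^L\le B\le3b^L$. We describe the energy density $\rho=k/N$ and the entropy by
\[
x=\rho B,\qquad y=Be^{-x},\qquad I_G(x)=-\frac1n\ln\frac{D_k(G)}{\binom Nk}.
\]
The entropy density is $h(\rho)-I_G(x)/B$ in the limit of large $N$, where $h$ is the binary entropy. Thus the \emph{cost} $I_G$ is the whole effect of the constraints.

Our starting point is the work of Habibulla \cite{Hab}. It extends the replica symmetric (RS) theory of domination \cite{ZHZ} to distance $L$ and solves the belief propagation (BP) equation at clamped energy, following \cite{XYZS}. In many cases the clamped iteration converges after the canonical one has stopped, and a concave entropy is followed numerically down to zero. The uniform BP fixed point depends only on $d$ and $L$. We ask down to which energy it is correct on every graph that shares the local structure and the spectral gap of a random regular graph.

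Call $G$ \emph{admissible} if its girth exceeds $4L$ and all adjacency eigenvalues, apart from one copy of $d$, satisfy $|\lambda|\le2\sqrt b\cosh(1/L)$. Every non-bipartite Ramanujan graph of that girth is admissible. So is, with high probability, a random regular graph conditioned on that girth \cite{Fri}.

Throughout, $B$ is sufficiently large, whether through $d$, through $L$, or both. Then $N$ is sufficiently large in terms of $d$ and $L$, and we omit the rounding of quantities proportional to $N$. The symbol $o(1)$ refers to $B\to\infty$ and is uniform in $G$ and $x$. The letters $c,C$ denote positive absolute constants, and $\varepsilon>0$ in the theorems is fixed.

\begin{theorem}\label{t1}
If $G$ is admissible and $\ell^{-2}\le y\le\ell/(\ln\ell)^4$, then $I_G(x)=(1+o(1))y$.
\end{theorem}

Section 2 shows that this is the RS value. The curve $h(\rho)-y/B$ reaches zero at $y\sim\ell^2$, but Theorem \ref{t1} cannot be continued that far. A \emph{perfect code} is an $L$-distance dominating set of size exactly $n$.

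\begin{theorem}\label{t2}
Suppose that $b$ is a prime power or $L=1$. There are arbitrarily large admissible graphs with a perfect code, and on each of them $I_G(x)\le\ell+1$ for all $x\ge1$. For $(1+\varepsilon)\ell\le y\le B^{0.1}$ they have exponentially more dominating sets of size $k$ than a random regular graph has, in expectation or with high probability.
\end{theorem}

The canonical ensemble stops earlier. It gives a dominating set $S$ the weight $e^{-\beta|S|}$. The inverse temperature that the curve $h(\rho)-y/B$ assigns to $x$ is its slope $\beta(x)=\ln\frac{1-\rho}\rho+y$.

\begin{theorem}\label{t3}
Let $G$ be admissible.

(a) If $10\ell^{-2}\le y\le(\ln\ell)^{-3}$, then at $\beta=\beta(x)$ we have $\bigl||S|/n-x\bigr|\le\varepsilon$ except with probability exponentially small in $N$.

(b) If $G$ has a perfect code, its entropy lies strictly below its concave envelope for $2\le y\le\ell/(\ln\ell)^4$. At every real $\beta$, these energies have exponentially small probability.
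\end{theorem}

Hence, when $b$ is a prime power or $L=1$, the RS description ceases to be valid for all admissible graphs at
\[
x=\begin{cases}\ln B+O(\ln\ln\ln B)&\text{in the canonical ensemble,}\\
\ln B-\ln\ln B+O(\ln\ln\ln B)&\text{in the microcanonical ensemble.}\end{cases}
\]

To our knowledge Theorem \ref{t1} is new even for $L=1$. Shearer's inequality, applied to dominating sets by Cutler and Radcliffe \cite{CR}, holds on all regular graphs but gives a cost of order only $y/B$. Janson's inequality \cite{JLR} is sharp when $B^2e^{-x}\to0$, which requires $x>2\ell$. Jenssen, Perkins, Potukuchi and Simkin \cite{J1,J2} and Kwan and Pham \cite{KP} have recently gone beyond Janson's range for deterministic hypergraphs. Their setting is that of fixed edge size and growing degree, whereas here both equal $B$. The closest precedent for Theorem \ref{t2} is due to Kunisky and Yu \cite{KY}. For $L=1$ they use random lifts of Ramanujan graphs to hide a dominating set of density $1/(d+1)$. We borrow this use of lifts. Their subject is certification of the ground state, not the entropy.

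The main difficulty is to bound from above the probability that no node is unobserved. We split a random set into two independent halves. A positivity argument in the spirit of Delsarte's inequalities \cite{Del} then reduces this lower tail to \emph{upper} bounds on factorial moments. We obtain those bounds with fingerprints, an idea that goes back to Kleitman and Winston \cite{KW}.

Section 2 estimates the RS entropy. Section 3 analyzes a random covering process and a decimation process. Section 4 proves the three theorems, and Section 5 discusses what remains open.

\section{Replica symmetry}
In the spin model of \cite{Hab}, the state of a node is its distance to $S$. On a random $d$-regular graph, the expected number of configurations with prescribed local statistics grows at the rate given by the Bethe entropy of those statistics (see, for example, \cite{DMSS}). We therefore define the RS cost by the largest Bethe entropy at the given energy, that is,
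\[
I_{RS}(x)=-\frac1n\ln\frac{\E D_k}{\binom Nk}.
\]
No uniform BP fixed point at this energy has a smaller cost.

\begin{proposition}\label{rs}
If $|x-\ell|\le\ell/10$, then $I_{RS}(x)\ge(1-o(1))y$.
\end{proposition}

A random regular graph is admissible with probability bounded away from zero as $N\to\infty$. So Theorem \ref{t1} gives the reverse inequality in its range, and there $I_{RS}=(1+o(1))y$.

\begin{proof}
We may use the configuration model. Fix $S$ of size $k$. Let $V_a$ be the set of nodes at distance greater than $a$ from $S$, and let $r_a=|V_a|/N$. Let $q_a$ be the fraction of half-edges of $V_a$ that are matched inside $V_a$, and let $B_a$ be the size of a tree ball of radius $a$.

Let $a_0$ be the largest integer with $b^{L-a_0}\ge\ell^4$. At most $kdb^{a_0}$ edges leave $V_{a_0}$, and $1-r_{a_0}\le\rho B_{a_0}=O(\ell^{-3})$. Hence, deterministically,
\begin{equation}\label{start}
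-\ln r_{a_0}\le\rho B_{a_0}(1+O(\ell^{-3})),\qquad -\ln q_{a_0}\le\rho b^{a_0}(1+O(\ell^{-3})).
\end{equation}
Now expose the graph outwards from $S$. Given their number, the internally matched half-edges of $V_a$ form a uniform subset. The set $V_{a+1}$ consists of the nodes with all $d$ half-edges in this subset, and the matching on the subset is uniform. So $|V_{a+1}|$, and then the number of edges inside $V_{a+1}$, each count disjoint blocks contained in a uniform subset. The indicators of such blocks are negatively associated \cite{JP}, so Chernoff bounds apply. With $\eta=\ell^{-5}$ they give, for $a_0\le a\le L-2$,
\begin{equation}\label{step}
r_{a+1}\ge(1-\eta)r_aq_a^d,\qquad q_{a+1}\ge(1-\eta)\frac{r_{a+1}}{r_aq_a}\ge(1-\eta)^2q_a^b .
\end{equation}
Since $b^{L-a_0-1}<\ell^4$, iterating (\ref{step}) from (\ref{start}) gives
\[
r_a\ge e^{-\rho B_a-o(1)},\quad q_a\ge e^{-\rho b^a-o(1)}\quad(a_0\le a<L),\qquad r_{L-1}q_{L-1}^d\ge e^{-x-o(1)}.
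\]
As $B_{L-1}+b^{L-1}\le2B/3$, every conditional mean used in (\ref{step}) is at least $NB^{-0.74}$. Thus (\ref{step}) fails with probability at most $\exp(-NB^{-0.8})$. When it holds, negative association bounds the probability of $V_L=\emptyset$ by $\exp(-(1-o(1))Ne^{-x})$. This term dominates because $e^{-x}\le B^{-0.9}$.
\end{proof}

\section{Random covering process and decimation process}
In this section $G$ is admissible. Write $\Gamma(w)$ for the ball of radius $L$ about $w$, which has $B$ nodes. For $W\subseteq V$ put
\[
\Gamma(W)=\bigcup_{w\in W}\Gamma(w),\qquad U(W)=V\setminus\Gamma(W),\qquad u(W)=|U(W)|/N .
\]
The \emph{mass} of $W$ is $m(W)=|W|/n$. A \emph{sample of mass $t$} is a sequence $S$ of $tn$ independent uniform nodes. It satisfies
\begin{equation}\label{dual}
\PP(W\subseteq U(S))=u(W)^{tn}.
\end{equation}
Distinct nodes $w,w'$ are \emph{close} if $|\Gamma(w)\cap\Gamma(w')|>B^{0.98}$. A set is \emph{separated} if it contains no close pair. The \emph{closure} of $K\subseteq V$ is
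\[
\cl(K)=\{w:\ |\Gamma(w)\cap U(K)|\le u(K)B/6\}\supseteq K .
\]

\subsection{Spectral estimates}
Let $Pf(w)$ be the average of $f$ over $\Gamma(w)$.

\begin{lemma}\label{spec}
(a) The norm of $P$ on functions of mean zero is at most $C\ell/\sqrt B$. Hence, if $R\subseteq V$ has density $r$, the nodes $w$ with $|P1_R(w)-r|>\eta$ have mass at most $C\ell^2r/\eta^2$.

(b) Each node is close to at most $B^{0.05}$ others, and $|\Gamma(w)\cup\Gamma(w')|\ge4B/3$ whenever $w\ne w'$.

(c) If $u(K)>0$, then $m(\cl(K))\le C(1/u(K)-1)$.
\end{lemma}

\begin{proof}
Let $A$ be the adjacency matrix, and let $A_j$ count non-backtracking walks of length $j$. Then $BP=A_0+\dots+A_L$ and $\sum_jA_jz^j=(1-z^2)(1-Az+bz^2)^{-1}$. For a nontrivial eigenvalue $\lambda$, the roots $\alpha,\alpha'$ of $\xi^2-\lambda\xi+b$ have modulus at most $e^{1/L}\sqrt b$. So for $j\le L$ the corresponding eigenvalue of $A_j$ is $O((j+1)b^{j/2})$. This and Chebyshev's inequality give (a).

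By (a), $\sum_{w'}(|\Gamma(w)\cap\Gamma(w')|/B)^2=B^2\|P^21_{\{w\}}\|^2\le C\ell^2$, which gives the first part of (b). If two balls meet, the girth condition shows that at least $b^L\ge B/3$ nodes of $\Gamma(w')$ lie outside $\Gamma(w)$.

For (c) we use a Chebyshev polynomial, as in the diameter bound of \cite{LPS}. The matrix $Q=A_L-(b-1)(A_{L-2}+A_{L-4}+\cdots)$ has eigenvalues $\alpha^L+\alpha'^L$. These equal $b^L+1$ on constants and are $O(b^{L/2})$ otherwise. Let $R=U(K)$ and $r=u(K)$. Since $Q\le BP$ entrywise, $Q1_R\le rB/6\le rb^L/2$ on $\cl(K)$. The mean of $Q1_R$ is $r(b^L+1)$. Hence $|\cl(K)|(rb^L/2)^2\le Cb^Lr(1-r)N$.
\end{proof}

\subsection{Random covering}
At half of the final density, the unobserved set is still large enough to be followed with Lemma \ref{spec}.

\begin{lemma}\label{half}
Let $S$ be a sample of mass $t\in[0.45\ell,0.55\ell]$, and let $\epsilon=1/\ln\ell$. Except with probability $e^{-c\epsilon\ell n}$, the set $U(S)$ contains a separated set of size $(1-60\epsilon)e^{-t}N$.
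\end{lemma}

\begin{proof}
\emph{Step 1: an upper tail.} For an integer $0\le a\le t$, let $S_a$ be the initial part of $S$ of mass $a$. We claim that, for $X\subseteq V$ and $j=\ell n/10$,
\begin{equation}\label{mom}
\E|U(S_a)\cap X|^j\le\bigl(2e^{-a}|X|+NB^{-0.8}\bigr)^j .
\end{equation}
Expand the left side as a sum over sequences in $X^j$. Read each sequence in order, starting with $R=V$. Call the next term $w$ regular if $|\Gamma(w)\cap R|$ is within a factor $1\pm1/\ell$ of $|R|/n$. In that case, and only then, delete $\Gamma(w)$ from $R$. The density of $R$ stays above $B^{-0.11}$. So by Lemma \ref{spec}(a) there are at most $NB^{-0.8}$ irregular choices at each step. By (\ref{dual}), a sequence with $i$ regular terms is unobserved with probability at most $e^{-(1-1/\ell)ai}\le(2e^{-a})^i$. This proves (\ref{mom}).

There are at most $e^{0.06\ell n}$ sets $T$ of mass at most $0.05$. By Markov's inequality, except with probability $e^{-c\ell n}$, all such $T$ and all $a$ satisfy
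\begin{equation}\label{allT}
|U(S_a)\cap\Gamma(T)|\le e\bigl(2e^{-a}m(T)+B^{-0.8}\bigr)N .
\end{equation}

\emph{Step 2: the size of $U(S)$.} Let $U_i$ be the unobserved set after $i$ draws. Call draw $i$ fast if $|U_{i-1}|\ge NB^{-0.6}$ and the draw observes more than $(1+\ell^{-2})|U_{i-1}|/n$ new nodes. By Lemma \ref{spec}(a), its conditional probability of being fast is at most $B^{-0.3}$. So more than $\epsilon n$ draws are fast with probability at most $(e\ell B^{-0.3}/\epsilon)^{\epsilon n}\le e^{-\epsilon\ell n/4}$.

Suppose that at most $\epsilon n$ draws are fast and that (\ref{allT}) holds. Consider
\[
\frac{|U_i|}{N\bigl(1-(1+\ell^{-2})/n\bigr)^i}.
\]
This ratio starts at $1$. While it exceeds $1/2$ we have $|U_i|\ge NB^{-0.6}$, so only fast draws decrease it. Let $T_a$ be the set of fast draws with $an<i\le(a+1)n$. By (\ref{allT}), the total decrease is at most
\[
\sum_{a\le t}e^{a+3}\bigl(2e^{-a}m(T_a)+B^{-0.8}\bigr)\le50\epsilon .
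\]
Hence $|U(S)|\ge(1-55\epsilon)e^{-t}N$.

\emph{Step 3: close pairs.} Let $Y$ count ordered close pairs in $U(S)$, and put $j=n/200$. Expand $\E Y^j$ as in Step 1, but now always delete both balls from $R$. The density of $R$ stays at least $0.99$, so at most $NB^{-0.9}$ nodes $w$ have $|\Gamma(w)\cap R|<0.98B$. By Lemma \ref{spec}(b), a pair with no such node deletes at least $1.25B$ nodes. Therefore
\[
\E Y^j\le\bigl(NB^{0.05}(e^{-1.25t}+2B^{-0.9})\bigr)^j\le\bigl(B^{-0.06}e^{-t}N\bigr)^j .
\]
So $Y\le B^{-0.03}e^{-t}N$ except with probability $e^{-c\ell n}$. Remove all nodes of these pairs from $U(S)$.
\end{proof}

\subsection{Decimation}
Near the final density the unobserved set is too small for that argument. We instead remove atypical nodes from it until the rest has Poisson statistics, and show that the removed part has a short description. Put
\[
\theta_*=\ell/(\ln\ell)^3,\qquad J=\lceil\ell/(\ln\ell)^{3/2}\rceil,\qquad \Po(\theta,a)=e^{-\theta}\theta^a/a! .
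\]

\begin{lemma}\label{dec}
There is a family $\mathcal K$ of node sets, depending only on $G$, such that
\begin{equation}\label{family}
\sum_{K\in\mathcal K}u(K)^{0.3\ell n}\le\exp(\ell^{-7}n)
\end{equation}
and the following holds. For every separated $W$ with $m(W)\le\theta_*$ there are $K\subseteq H\subseteq W$ with $K\in\mathcal K$ and $H\subseteq\cl(K)$. Moreover, let $\theta=m(W\setminus H)$, and let $N\varphi_a$ count the nodes of $U(K)$ whose ball contains exactly $a$ nodes of $W\setminus H$. Then
\begin{equation}\label{poisson}
|\varphi_a-\gamma\Po(\theta,a)|\le e^{-J}\qquad(0\le a\le J)
\end{equation}
for some $\gamma$ with $u(K)-\ell^{-9}\le\gamma\le u(K)\exp(\ell^{-9})$.
\end{lemma}

\begin{proof}
\emph{Step 1: the process.} Put $p=\ell^{-10}$ and $\delta=B^{-0.002}$. Let $T$ contain each node of $W$ independently with probability $p$. Start with $H_0=K_0=\emptyset$. In round $i$ put $W_i=W\setminus H_i$. For $0\le j\le2J$ let $f^T_{ij}$ be the indicator of
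\[
\{v\in U(K_i):\ |\Gamma(v)\cap T\cap W_i|=j\}.
\]
With a bar denoting the average over $V$, define
\[
X_{ij}(w)=Pf_{ij}^{T\setminus\{w\}}(w)-\overline{f_{ij}^T}\qquad(w\in W_i).
\]
Call $w$ atypical if $|\E X_{ij}(w)|>\delta$ for some $j$. If the atypical nodes have mass at most $\delta$, stop and put $H=H_i$, $K=K_i$. Otherwise add them to $H_i$ to form $H_{i+1}$. Then let $K_{i+1}$ minimize $u(K')e^{m(K')/6}$ over $K_i\subseteq K'\subseteq H_{i+1}$.

The process is deterministic, since it uses only expectations over $T$. It has at most $\ell/\delta$ rounds. Minimality gives $u(K)\le e^{-m(K)/6}$. It also gives $u(K\cup\{w\})\ge e^{-1/(6n)}u(K)$ for $w\in H$, so $H\subseteq\cl(K)$. Let $\mathcal K$ consist of all sets $K$ obtained as $W$ varies.

\emph{Step 2: Poisson statistics.} In the last round let $\pi_j=\E\overline{f^T_{ij}}$. Counting pairs $(v,w)$ with $w\in\Gamma(v)\cap T\cap W_i$ gives
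\[
(j+1)\pi_{j+1}=\frac pn\sum_{w\in W_i}\E Pf_{ij}^{T\setminus\{w\}}(w)\qquad(j<2J).
\]
By the stopping rule, the right side is within $p(\theta+1)\delta\le\delta$ of $p\theta\pi_j$. This is the Stein--Chen recursion, and induction gives $|\pi_j-\pi_0(p\theta)^j/j!|\le2\delta$ for $j\le2J$.

Let $F(z)=\sum_a\varphi_az^a$ and $z_0=1-p$. Then $F^{(j)}(z_0)=j!\,p^{-j}\pi_j$. Since $J\ln\ell=o(\ell)$, the derivatives of order at most $2J$ of $F$ and of $\pi_0e^{\theta(z-z_0)}$ differ at $z_0$ by at most $\sqrt\delta$. Expand the $a$-th derivative of each function about $z_0$ to $J$ terms, and evaluate at $0$. All derivatives are nonnegative and nondecreasing on $[0,z_0]$, so the remainders are controlled by the derivatives of order $a+J$ at $z_0$. With $\gamma=\pi_0e^{p\theta}$ we obtain
\[
|\varphi_a-\gamma\Po(\theta,a)|\le4\sqrt\delta+\frac{2\theta^{a+J}}{a!\,J!}\le4\sqrt\delta+2e^\theta\Bigl(\frac{e\theta}J\Bigr)^J\le e^{-J}.
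\]
The bounds on $\gamma$ follow from $u(K)-p\theta\le\pi_0\le u(K)$.

\emph{Step 3: counting.} Changing whether $w'\ne w$ belongs to $T$ changes the first term of $X_{ij}(w)$ by at most $|\Gamma(w)\cap\Gamma(w')|/B\le B^{-0.02}$. Any single change moves the second term by at most $1/n$. The Efron--Stein inequality and Lemma \ref{spec}(a) give
\[
\sum_{w\in W_i}\operatorname{Var}X_{ij}(w)\le2B^{-0.02}\cdot B\|P1_W\|^2+2\theta_*^2\le C\ell^3B^{-0.02}n .
\]
Let $E$ be the set of $w$ with $|X_{ij}(w)-\E X_{ij}(w)|>\delta/2$ for some $i,j$. Its expected mass is at most $C\ell^5\delta^{-3}B^{-0.02}\le B^{-0.01}$. We may therefore fix an outcome $T$ with $m(T\cup E)\le\ell^{-9}$.

The fingerprint of $W$ records $T$, $E$, and the last round in which each node of $T$ belongs to $W_i$. There are at most $\exp(2\ell^{-8}n)$ fingerprints. The fingerprint and $K_i$ determine the functions $f^T_{ij}$. An atypical node of round $i$ lies in $T\cup E$ or in
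\[
C_i=\bigl\{w:\ |Pf^T_{ij}(w)-\overline{f^T_{ij}}|>\delta/2\text{ for some }j\le2J\bigr\}.
\]
Thus $K_{i+1}\setminus K_i\subseteq T\cup E\cup C_0\cup\dots\cup C_i$. This set is determined by the fingerprint and $K_0,\dots,K_i$, and by Lemma \ref{spec}(a) its mass is at most $B^{0.01}$. Summing over the successive increments gives
\[
\sum_{K\in\mathcal K}B^{-|K|/20}\le\exp(2\ell^{-8}n)\,(1+B^{-0.05})^{B^{0.01}n\ell/\delta}\le\exp(\ell^{-7}n).
\]
Finally, $u(K)\le e^{-m(K)/6}$ implies $u(K)^{0.3\ell n}\le B^{-|K|/20}$.
\end{proof}

\section{Solving the model in the two ensembles}
A sample of mass $x$ dominates with probability between $e^{-k^2/N}D_k/\binom Nk$ and $D_k/\binom Nk$. In the range of Theorem \ref{t1} we have $k^2/N=o(yn)$. So it suffices to prove that theorem for samples.

\subsection{Microcanonical ensemble: upper bound on the entropy}
The next lemma turns upper bounds on moments into a sharp lower tail. Put $M=4000$.

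\begin{lemma}\label{refl}
Let $U,U'$ be independent, identically distributed subsets of $V$, each of size exactly $uN$ with $u\le1/10$. Put $Z=|U\cap U'|$ and $\nu=u^2N$. Suppose that $\E\binom Zj\le e^{\eta\nu}\nu^j/j!$ for all $j\le M\nu$. Then
\[
\PP(Z=0)\le5\exp\bigl(-(1-\eta-Cu)\nu\bigr).
\]
\end{lemma}

\begin{proof}
Put $\xi_w=1_U(w)-u$ and $\xi'_w=1_{U'}(w)-u$, and write
\[
F(z)=\prod_{w\in V}(1+z\xi_w\xi'_w)=\sum_ie_iz^i .
\]
Because $U$ and $U'$ are independent with the same law,
\begin{equation}\label{pos}
\E e_i=\sum_{|W|=i}\Bigl(\E\prod_{w\in W}\xi_w\Bigr)^2\ge0 .
\end{equation}
Grouping the factors gives $F(z)=(1+\zeta(z))^Zg(z)$, where
\[
\zeta(z)=\frac z{(1-zu(1-u))^2},\qquad g(z)=(1-zu(1-u))^{2uN}(1+zu^2)^{N-2uN}.
\]
Let $z_0=(1-u)^{-2}$. Then $\zeta(-z_0)=-1$, $\zeta(z_0)=1+O(u)$ and $g(\pm z_0)=e^{\mp\nu+O(u\nu)}$. In particular $F(-z_0)=g(-z_0)1_{\{Z=0\}}$.

We now truncate at degree $r=M\nu$. Let $F_r(z)=\sum_{i<r}e_iz^i$, $X=2(Z+3\nu)$ and $\mathcal E=\{X\le r/2\}$. Since $\sum_w|\xi_w\xi'_w|\le Z+3\nu$, we have $|e_i|z_0^i\le X^i/i!$. On $\mathcal E$, the terms with $i\ge r$ sum to at most $2(eX/r)^r$. Off $\mathcal E$, those with $i<r$ sum to at most $(2X/r)^re^{r/2}$. Hence
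\[
|F(\pm z_0)1_{\mathcal E}-F_r(\pm z_0)|\le\Delta:=2(4X/r)^r .
\]
By (\ref{pos}), $\E F_r(-z_0)\le\E F_r(z_0)$. As $Z=0$ implies $\mathcal E$, it follows that
\[
g(-z_0)\PP(Z=0)\le\E[F(z_0)1_{\mathcal E}]+2\E\Delta .
\]
On $\mathcal E$ we have $Z\le r$. The binomial theorem and the hypothesis then bound the first term by $g(z_0)e^{\eta\nu+\zeta(z_0)\nu}=e^{(\eta+O(u))\nu}$.

The polynomial $\Delta$ is a nonnegative combination of the $\binom Zj$ with $j\le r$. So $\E\Delta$ is at most $e^{\eta\nu}$ times its value for a Poisson variable $Z$ of mean $\nu$. Since $\Delta\le2e^{4X-r}$, that value is at most $2\exp((e^8+23)\nu-r)\le2$.
\end{proof}

\begin{proof}[Proof of $I_G(x)\ge(1-o(1))y$ in Theorem \ref{t1}]
Put $\mu=Ne^{-x}=yn$. We first show that
\begin{equation}\label{fact}
\sum_{W\text{ separated},\ |W|=j}u(W)^k\le e^{o(\mu)}\frac{\mu^j}{j!}\qquad(j\le M\mu).
\end{equation}
All these sets have mass at most $My\le\theta_*$. Those with $u(W)\le e^{-m(W)}$ contribute at most $\binom Nje^{-xj}\le\mu^j/j!$. Apply Lemma \ref{dec} to each of the others. Then $e^{-\theta_*}\le u(W)\le\varphi_0$, and (\ref{poisson}) gives $u(W)\le u(K)\exp(-\theta+2\ell^{-9})$. Thus
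\[
u(W)^k\le u(K)^k\,e^{-x|W\setminus H|}\exp(C\ell^{-8}n).
\]
For fixed $K$ and $H$, the sum of $e^{-x|W\setminus H|}$ over $W\setminus H$ is at most
\[
\frac{\mu^{j-|H|}}{(j-|H|)!}\le M^{|H|}\frac{\mu^j}{j!}.
\]
For fixed $K$ put $D=1/u(K)$. By Lemma \ref{spec}(c), the sum of $M^{|H|}$ over $H\subseteq\cl(K)$ of mass at most $\theta_*$ is bounded by
\[
\sum_{i\le\theta_*n}\frac{(C(D-1)n)^i}{i!}\le D^{\theta_*n}e^{C(1-1/D)n}\le D^{(\theta_*+C)n}.
\]
Since $k-(\theta_*+C)n\ge0.3\ell n$, the remaining sum over $K$ is bounded by (\ref{family}). This proves (\ref{fact}), because $\ell^{-7}n=o(\mu)$.

Now split the sample into two halves of mass $x/2$. Condition each half on the event of Lemma \ref{half}. From each unobserved set choose, by the same fixed rule, a separated subset of density $u=(1-60\epsilon)e^{-x/2}$. The resulting sets $U,U'$ are independent and identically distributed, and $\nu=(1-o(1))\mu$. By (\ref{dual}), $\PP(W\subseteq U)\le2u(W)^{k/2}$, and this probability is zero unless $W$ is separated. So (\ref{fact}) gives
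\[
\E\binom Zj=\sum_{|W|=j}\PP(W\subseteq U)^2\le e^{o(\nu)}\frac{\nu^j}{j!}\qquad(j\le M\nu).
\]
A dominating sample has $Z=0$. By Lemmas \ref{half} and \ref{refl}, the probability of domination is at most $2e^{-c\epsilon\ell n}+e^{-(1-o(1))\mu}$. The second term dominates, as $y=o(\epsilon\ell)$.
\end{proof}

\subsection{Microcanonical ensemble: lower bound on the entropy}
We construct dominating sets by a randomized greedy process and compute its relative entropy.

\begin{proof}[Proof of $I_G(x)\le(1+o(1))y$ in Theorem \ref{t1}]
Put
\[
e^s=\sqrt{\ln\ell},\qquad Y=y\exp(2e^{-s}),\qquad z(t)=Y(e^{s-t}-1).
\]
Then $Y=(1+o(1))y$, $z'=-(z+Y)$ and $z(0)+Y=o(\theta_*)$.

\emph{First stage.} Draw a sample of mass $t_0$, where $Be^{-t_0}=z(0)$, and let $U_0$ be its unobserved set. Note that $t_0=(1+o(1))\ell$. With probability at least $1/2$ the following all hold.
\begin{enumerate}
\item $|m(U_0)-z(0)|\le\ell^{-7}$.
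\item The nodes in close pairs of $U_0$ have mass at most $\ell^{-7}$.
\item Every $K\in\mathcal K$ contained in $U_0$ has $u(K)\ge1-\ell^{-6}$.
\end{enumerate}
The first follows from bounded differences as $N\to\infty$. The second holds because the expected number of close pairs is at most $NB^{0.05}e^{-4t_0/3}$. By (\ref{dual}) and (\ref{family}), the third fails with probability at most $(1-\ell^{-6})^{0.6\ell n}\exp(\ell^{-7}n)$.

\emph{Second stage.} Let $W$ be $U_0$ with its close pairs removed. Each draw advances the time $t$ by $1/n$, and we stop when $z(t)=\ell^{-4}$. We tilt each draw as follows. Apply Lemma \ref{dec} to the current $W$. Independently of the past, choose $a$ from the Poisson law of mean $z(t)+Y$ conditioned on $a\le10\theta_*$. Draw a uniform node among the $N\varphi_a$ nodes counted in the lemma, and delete from $W$ the $a$ nodes of $W\setminus H$ that it observes. If ever $|m(W)-z(t)|>\ell^{-6}$, declare failure and make all further draws uniform.

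Before failure, property 3 and Lemma \ref{spec}(c) give $\theta=z(t)+O(\ell^{-6})$ and $\gamma\ge1-2\ell^{-6}$. For $a\le10\theta_*$ we have $\Po(\theta,a)\ge e^{-C\theta_*\ln\ell}\ge e^{-J/2}$. So (\ref{poisson}) gives
\[
\varphi_a\ge(1-3\ell^{-6})\Po(\theta,a)>0,
\]
and the process is well defined. The decrements $a$ are bounded and independent, with means $z(t)+Y-O(\ell^{-10})$. Hence the probability of failure tends to zero as $N\to\infty$.

The relative entropy of one tilted draw with respect to a uniform draw is at most
\[
(z+Y)\ln\frac{z+Y}\theta-z-Y+\theta+O(\ell^{-6})=(z+Y)\ln\Bigl(1+\frac Yz\Bigr)-Y+O(Y\ell^{-2}).
\]
Substitute $\omega=z/Y$. The total relative entropy, divided by $n$, is at most
\[
Y\int_0^\infty\Bigl[\ln\Bigl(1+\frac1\omega\Bigr)-\frac1{1+\omega}\Bigr]d\omega+o(Y)=(1+o(1))y,
\]
because the integrand is the derivative of $\omega\ln(1+1/\omega)$. For any two laws and any event $\mathcal A$ we have $\ln\PP(\mathcal A)\ge-(\mathrm{KL}(\mathbb Q\|\PP)+\ln2)/\mathbb Q(\mathcal A)$. So uniform draws leave unobserved mass at most $2\ell^{-4}$ with probability at least $e^{-(1+o(1))yn}$.

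\emph{Third stage.} If $r\le2\ell^{-4}n$ nodes are unobserved, the next $r$ draws are exactly these nodes with probability $r!/N^r\ge\exp(-C\ell^{-3}n)=e^{-o(yn)}$. The total mass used is at most
\[
t_0+s+2\ell^{-4}=x-2e^{-s}-\ln(1-e^{-s})+2\ell^{-4}\le x.\qedhere
\]
\end{proof}

\subsection{Graphs with a perfect code}
We use Morgenstern's theorem on Ramanujan diagrams \cite{Mor}, which rests on Drinfeld's proof of the Ramanujan conjecture over function fields. Let $b$ be a prime power, and let $\mathcal T$ be the $d$-regular tree of $\mathrm{PGL}_2(\F_b((1/t)))$. Take the quotient of $\mathcal T$ by a principal congruence subgroup of $\mathrm{PGL}_2(\F_b[t])$, and weight each node by the inverse order of its stabilizer. The theorem states that the adjacency operator has norm at most $2\sqrt b$ on the $L^2$ functions orthogonal to the constant and the alternating function.

\begin{lemma}\label{base}
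If $b$ is a prime power or $L=1$, there is a finite $d$-regular multigraph with a perfect code whose eigenvalues, apart from one copy of $d$, lie in $[-2\sqrt b,2\sqrt b]$.
\end{lemma}

\begin{proof}
For $L=1$ take the complete graph on $d+1$ nodes. Now let $L\ge2$. Let $\Lambda_0\le\mathrm{PGL}_2(\F_b[t])$ consist of the matrices whose lower left entry is divisible by $t$. It has a line $(v_i)_{i\in\mathbb Z}$ as a fundamental domain in $\mathcal T$ \cite[Ch.~II]{Ser}. For $i\ge0$ the stabilizer of $v_i$ is
\[
\left\{\begin{pmatrix}a&f\\0&1\end{pmatrix}:\ a\in\F_b^*,\ \deg f\le i\right\}.
\]
It fixes $v_{i+1}$ and is transitive on the other $b$ neighbors of $v_i$. The element $\sigma=\left(\begin{smallmatrix}0&1\\t&0\end{smallmatrix}\right)$ normalizes $\Lambda_0$ and exchanges $v_i$ with $v_{-1-i}$. Put $\Lambda=\langle\Lambda_0,\sigma\rangle$, and assign level $i\ge0$ to the $\Lambda$-orbit of $v_i$. Every node has one neighbor on the next level. Its other $b$ neighbors are on the previous level, or on level $0$ if the node itself has level $0$.

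Let $\omega$ generate $\F_{b^L}^*$. The minimal polynomial $g$ of $-\omega^2$ has degree $L$. Let $\Lambda'$ be the kernel of the reduction $\Lambda\to\mathrm{PGL}_2(\F_{b^L})$ modulo $g$. It contains the principal congruence subgroup of level $tg$. The image of $\Lambda_0$ contains all elementary matrices, hence $\mathrm{PSL}_2$, and $\det\sigma=-t$ is a square modulo $g$. So some element of $\Lambda'$ exchanges the two sides of $\mathcal T$. By Morgenstern's theorem, the spectrum of $\Lambda'\backslash\mathcal T$ outside $[-2\sqrt b,2\sqrt b]$ is the simple eigenvalue $d$. No element of $\Lambda'$ inverts an edge, since inversions in $\Lambda$ are conjugate to antidiagonal matrices.

The stabilizer of $v_i$ in $\Lambda'$ is given by $a=1$ and $g\mid f$. It is trivial for $i<L$ and has order $b^{i-L+1}$ for $i\ge L$. Hence the levels below $L$ of the quotient consist of complete $b$-ary trees of depth $L-1$, with a $b$-regular multigraph on their leaves. Each root, at level $L-1$, carries one infinite ray. After symmetrization the edges of the ray have weight $\sqrt b$.

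The image of $\Lambda$ has index $\iota=2$ in $\mathrm{PGL}_2(\F_{b^L})$ if $b$ is odd and $L$ is even, and index $\iota=1$ otherwise. So the number of roots is
\[
\frac{b^L(b^{2L}-1)}{\iota(b-1)b^L}=d\cdot\frac{1+b^2+\dots+b^{2L-2}}\iota ,
\]
a multiple of $d$. Delete the rays, divide the roots into groups of $d$, and join each group to a new node. The result is $d$-regular, and the new nodes form a perfect code.

It remains to compare the spectra. Let $A'$ be the adjacency matrix of the levels below $L$, and let $\Pi$ be the projection onto the roots. Fix $2\sqrt b<\lambda<d$ and write $\lambda=\alpha+b/\alpha$ with $1<\alpha<\sqrt b$. In the quotient, eliminating the rays from $\lambda\mp A$ gives the Schur complement $\lambda\mp A'-\alpha\Pi$. In the new graph, eliminating the new nodes gives a matrix that is at least $\lambda\mp A'-(d/\lambda)\Pi$. Both eliminated blocks are positive definite, and $d/\lambda\le\alpha$ because $\alpha\lambda=\alpha^2+b$. So the new graph has at most one eigenvalue above $\lambda$ and none below $-\lambda$. Let $\lambda$ decrease to $2\sqrt b$.
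\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Take a random lift of large order of the multigraph in Lemma \ref{base}. With high probability its new eigenvalues have modulus at most $2\sqrt b\cosh(1/L)$ \cite{BC}. Its numbers of short cycles are asymptotically independent Poisson variables, so its girth exceeds $4L$ with probability bounded away from zero. The preimage of the perfect code is a perfect code.

A uniform $k$-set contains a given perfect code with probability $\binom kn/\binom Nn\ge(eB)^{-n}$. Hence $I_G(x)\le\ell+1$. The last assertion follows from Proposition \ref{rs} and Markov's inequality.
\end{proof}

\subsection{Canonical ensemble}
\begin{proof}[Proof of Theorem \ref{t3}]
Up to a factor polynomial in $N$, the dominating sets of mass $x'$ have total weight $e^{n\Phi(x')}$, where
\[
\Phi(x')=Bh(x'/B)-\beta x'-I_G(x').
\]
Let $\kappa(x')\ge0$ be the amount by which $Bh(x'/B)$ lies below its tangent at $x$. It equals $B$ times the relative entropy of Bernoulli laws with parameters $x'/B$ and $x/B$.

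(a) At $\beta=\beta(x)$, Theorem \ref{t1} gives
\[
\Phi(x-t)-\Phi(x)=-\kappa(x-t)+yt-I_G(x-t)+(1+o(1))y .
\]
Let $|t|\ge\varepsilon$. If $ye^t$ is in the range of Theorem \ref{t1}, the right side is at most $y(1+o(1)+t-(1-o(1))e^t)$. This is below $-c_\varepsilon y$ for some $c_\varepsilon>0$. If $ye^t<\ell^{-2}$, then $t<-2$, and $I_G\ge0$ gives the same conclusion. If $ye^t>\ell/(\ln\ell)^4$, then $I_G(x-t)\ge(1-o(1))\ell/(\ln\ell)^4$, because $I_G$ is nonincreasing. This outweighs the other terms, since
\[
yt-\kappa(x-t)\le yt-\frac{t^2}{2x}\le\frac{xy^2}2\le\frac\ell{(\ln\ell)^6}.
\]
Summing over the at most $N+1$ energies proves (a).

(b) Put $x_-=x/6$ and $x_+=x+0.1$, and write $x=\alpha x_-+(1-\alpha)x_+$. Then $\alpha=(0.12+o(1))/\ell$. We also have
\[
\kappa(x_-)=\Bigl(\frac{5-\ln6}6+o(1)\Bigr)\ell,\qquad\kappa(x_+)=o(1),\qquad I_G(x_-)\le\ell+1 .
\]
Apply Theorem \ref{t1} at $x$ and at $x_+$. For every $\beta$,
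\begin{align*}
\alpha\Phi(x_-)+(1-\alpha)\Phi(x_+)-\Phi(x)&\ge(1-e^{-0.1}-o(1))y-0.12\cdot\frac{11-\ln6}6\\
&\ge0.095y-0.185\ \ge\ y/400 .
\end{align*}
So the entropy at $x$ lies below a chord. Moreover, at every $\beta$ the weight at $x$ is at most $e^{-cn}$ times the weight at $x_-$ or at $x_+$.
\end{proof}

\section{Discussion}
We have shown that girth and a nearly optimal spectral gap force the RS cost of $L$-distance domination down to energy density $(\ln B-(1-o(1))\ln\ln B)/B$. When $d-1$ is a prime power or $L=1$, they do not force it further. This point lies halfway between the canonical limit $(\ln B)/B$ and the zero $(\ln B-2\ln\ln B)/B$ of the curve $h(\rho)-y/B$. In the upper half of that interval, clamping the energy gives a real gain. On a graph with a perfect code, the RS entropy is correct there although no temperature reaches those energies. In the lower half, including the ground state, a prediction for a single instance needs information beyond its local structure and spectral gap.

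The results are asymptotic in $B$. They do not test the numerical values in \cite{Hab} or the convergence of its iterations, and they do not contradict RS theory on a typical random graph. Two questions remain. The first is whether Theorem \ref{t1} holds up to $y=(1-\varepsilon)\ell$. The second is whether some admissible graph leaves the RS curve in the canonical ensemble earlier than the graphs with a perfect code do.

\begin{thebibliography}{99}
\bibitem{Tou} H. Touchette, Equivalence and nonequivalence of ensembles: thermodynamic, macrostate, and measure levels, J. Stat. Phys. 159 (2015).
\bibitem{Hab} Y. Habibulla, Statistical mechanics of the L-distance minimal dominating set problem, arXiv:2008.07936.
\bibitem{ZHZ} J.-H. Zhao, Y. Habibulla and H.-J. Zhou, Statistical mechanics of the minimum dominating set problem, J. Stat. Phys. 159 (2015).
\bibitem{XYZS} Y.-Z. Xu, C. H. Yeung, H.-J. Zhou and D. Saad, Entropy inflection and invisible low-energy states: defensive alliance example, Phys. Rev. Lett. 121 (2018).
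\bibitem{Fri} J. Friedman, A proof of Alon's second eigenvalue conjecture and related problems, Mem. Amer. Math. Soc. 195 (2008).
\bibitem{CR} J. Cutler and A. J. Radcliffe, Counting dominating sets and related structures in graphs, Discrete Math. 339 (2016).
\bibitem{JLR} S. Janson, T. \L uczak and A. Ruci\'nski, \emph{Random Graphs}, Wiley, 2000.
\bibitem{J1} M. Jenssen, W. Perkins, A. Potukuchi and M. Simkin, Non-existence probabilities and lower tails in the critical regime via Belief Propagation, arXiv:2604.04652.
\bibitem{J2} M. Jenssen, W. Perkins, A. Potukuchi and M. Simkin, The replica symmetric solution for hypergraph independent sets in the critical regime, arXiv:2610.10433.
\bibitem{KP} M. Kwan and H. T. Pham, Nonlinear lower-tail large deviations at criticality, arXiv:2610.10233.
\bibitem{KY} D. Kunisky and X. Yu, Computational hardness of detecting graph lifts and certifying lift-monotone properties of random regular graphs, arXiv:2404.17012.
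\bibitem{Del} P. Delsarte, An algebraic approach to the association schemes of coding theory, Philips Res. Rep. Suppl. 10 (1973).
\bibitem{KW} D. J. Kleitman and K. J. Winston, On the number of graphs without 4-cycles, Discrete Math. 41 (1982).
\bibitem{DMSS} A. Dembo, A. Montanari, A. Sly and N. Sun, The replica symmetric solution for Potts models on $d$-regular graphs, Comm. Math. Phys. 327 (2014).
\bibitem{JP} K. Joag-Dev and F. Proschan, Negative association of random variables, with applications, Ann. Statist. 11 (1983).
\bibitem{LPS} A. Lubotzky, R. Phillips and P. Sarnak, Ramanujan graphs, Combinatorica 8 (1988).
\bibitem{Mor} M. Morgenstern, Ramanujan diagrams, SIAM J. Discrete Math. 7 (1994).
\bibitem{Ser} J.-P. Serre, \emph{Trees}, Springer, 1980.
\bibitem{BC} C. Bordenave and B. Collins, Eigenvalues of random lifts and polynomials of random permutation matrices, Ann. of Math. 190 (2019).
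\end{thebibliography}
\end{document}
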